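# Distance Matrix Reconstruction in Sensor Networks with Any Number of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the reconstruction of the squared distances among $n$ sensors in a bounded region of fixed dimension. Each pair is measured independently, with zero-mean noise and with a known probability of at least $p$. An adversary then inspects the data and rewrites every record involving up to $t$ nodes of its choice. Given the bound $t$, which may be anything up to $n$, our polynomial-time algorithm reconstructs the distances among the remaining nodes. Its total squared error, divided by $n^2$, is $O\big(\frac1{np}+\frac tn\frac1{\sqrt{np}}\big)$ when the noise has a bounded fourth moment and $np\ge\log^{3/2}n$. With bounded variance alone, and any $p$, we lose at most a factor $\sqrt{\log n}$. For constant $p$, the $O(1/\sqrt n)$ guarantee of Drineas et al. thus improves to $O(1/n)$ with up to $\sqrt n$ faulty nodes, and still holds when 99% of the nodes are faulty. For Gaussian noise of constant variance we prove that both rates are optimal, and that the bound is optimal for every $t$ when $\log^{3/2}n/n\le p\le n^{-1/3}$.**

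## I. Introduction

Many localization methods begin by filling in the matrix of pairwise distances from a small set of noisy measurements. Drineas et al. [1] gave an early guarantee for this step. If every pair is measured with a known probability, bounded below by a constant $p$, and the noise has zero mean and bounded variance, their algorithm has squared error $O(1/\sqrt n)$ per entry. Later work on matrix completion has reduced the error to order $1/(np)$, up to logarithmic factors.

These guarantees trust every node. The failures covered in [1] are missed measurements that occur with known probabilities. A damaged or captured sensor can do much more: it can report false values, invent links, and coordinate with other such sensors. In a sparse network, a small fraction of these *Byzantine* nodes can supply most of the measurements that an honest node receives. The existing guarantees for completion with corrupted columns require a small fraction of faults, or contain an error term that does not vanish when that fraction is constant.

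We show that the distances among honest nodes can be reconstructed even when the honest nodes are a minority. We keep the sampling assumptions of [1] and assume that an upper bound $t$ on the number of faulty nodes is known. In fixed dimension, our algorithm runs in polynomial time and returns a single matrix whose error on honest pairs is

$$O\Big(\frac1{np}+\frac tn\cdot\frac1{\sqrt{np}}\Big).$$

This form needs a bounded fourth moment and $np\ge\log^{3/2}n$. Theorem 1 also covers bounded variance and every $p$. The first term is the rate without faults. The second is the cost of faults, and we show that it is unavoidable, even without noise, when $1/n\le p\le t/(4n)$ and $t\le n/2$.

Section III states the problem and the main idea. Sections IV and V present and analyze the algorithm, Section VI discusses its scope, and Section VII gives lower bounds.

## II. Related Work

The algorithm of [1] rescales the measured entries and truncates the SVD, following Achlioptas and McSherry [2]. For bounded matrices of fixed rank, rates of order $1/(np)$, up to logarithms, appear in [3], [4], [5]. Vishwanath and Arias-Castro [6] prove that classical scaling is minimax optimal when all distances are observed. Javanmard and Montanari [7] treat local measurements with uniformly bounded errors, and list gross errors from malfunctioning nodes as a direction for further study. None of these results allows Byzantine nodes.

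The closest results concern completion with corrupted columns. Chen, Xu, Caramanis and Sanghavi [8] recover a noiseless incoherent matrix of fixed rank when the corrupted fraction is $O(p/\log^3n)$. They also show that exact recovery of the column space is impossible once this fraction exceeds a constant multiple of $p$. Klopp, Lounici and Tsybakov [9] allow noise. Their bound, for a loss that also counts the corrupted part, contains the fraction of corrupted columns and the ratio of corrupted to clean observations. Robust distance geometry [10], [11] treats sparse outlying entries. In our setting both rows and columns are corrupted, there is no incoherence assumption, and the error on honest pairs vanishes for every fraction of faults. We know of no earlier guarantee of this kind for noisy distances.

Several of our tools are borrowed:

- Searching for a node set whose principal submatrix meets a spectral condition is used in robust community detection [12], [13].
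- Learning with an adversarial majority, with a list as output, was developed in [14].
- Minimizing the worst error over a relaxed feasible set is the relaxed Chebyshev center of [15].
- We use the moment relaxation of [16], analyzed through sum-of-squares proofs as in [17], [18].
- Our lower bound starts from the standard fact that two nearby distributions can be made identical by contamination; see [19].

## III. Distance Matrix Reconstruction with Faulty Nodes

### A. Problem Statement

There are $n\ge3$ nodes at arbitrary unknown positions in $\mathbb R^d$, with pairwise distances $d_{ij}\le d_{\max}$. Let $D_{ij}=d_{ij}^2$. Each pair $i<j$ has a *record*, which equals $D_{ij}+\epsilon_{ij}$ with probability $p_{ij}$ and is blank otherwise.

An adversary sees the positions and all the records. It chooses at most $t$ *faulty* nodes and replaces any record involving one of them by any real number or by a blank. The algorithm receives the resulting records. It is not told the set $H$ of the remaining, *honest*, nodes. The error of its output $\hat D$ is

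$$\operatorname{err}_H(\hat D)=\frac1{n^2}\sum_{i,j\in H}(\hat D_{ij}-D_{ij})^2 .$$

For $t=0$ this is the error studied in [1]. Every honest pair is counted. Distances to faulty nodes must be left out, since the adversary can erase all information about them.

**Notation.** We write $|u|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A_j$ for row $j$ of $A$. Constants $C$ depend only on $d$ and may change from line to line.

### B. Comparing Explanations

An *explanation* of the data is a set of at least $n-t$ nodes, with positions that fit the records inside that set. The truth is one explanation, but the adversary can create others that are equally convincing. We therefore seek one matrix that is accurate for every explanation on its own node set.

Distance matrices have rank at most $d+2$, so two explanations must nearly agree on the nodes they share. The main work is to turn this pairwise agreement into a single accurate matrix, efficiently and with the right dependence on $t$.

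### C. Assumptions

*Assumption 1:* The $p_{ij}$ are known, and $p_{ij}\ge p>0$. The value $p$ may depend on $n$.

*Assumption 2:* The sampling decisions and the $\epsilon_{ij}$ are mutually independent. We have $\mathbb E\epsilon_{ij}=0$ and $\mathbb E|\epsilon_{ij}|^\kappa\le\sigma^\kappa$ for some $\kappa\ge2$.

The algorithm is also given $d$, $\kappa$ and the upper bounds $d_{\max}$, $\sigma$, $t$. The choice $\kappa=2$ is the noise model of [1]. Define

$$\nu=(d_{\max}^2+\sigma)\left[\frac1{\sqrt{np}}+\Big(\frac{\sqrt{\log n}}{np}\Big)^{1-1/\kappa}\right].\tag{1}$$

If $\kappa=4$ and $np\ge\log^{3/2}n$, the bracket is at most $2/\sqrt{np}$. If $\kappa=2$, it is at most $2(\log n)^{1/4}/\sqrt{np}$.

## IV. CENTER-RECONSTRUCT

In the algorithm and the proofs we choose units with $d_{\max}=1$. Put

$$T=(1+\sigma)\big(np/\sqrt{\log n}\big)^{1/\kappa},\qquad \tau=C_0n\nu,\qquad r=d+2,$$

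where $C_0\ge1$ is the absolute constant of Lemma 1. If $\tau>n$ we return the zero matrix, whose error is at most $1\le C_0^2\nu^2$. From now on $\tau\le n$.

Form a symmetric matrix $Z$ by clipping each numerical record to $[-T,T]$ and dividing it by $p_{ij}$. Blank and diagonal entries are zero.

We describe an explanation by unknowns $s_i\in\mathbb R$, $x_i\in\mathbb R^d$ and $Q\in\mathbb R^{n\times n}$. Let $S=\operatorname{diag}(s)$, and let $\Phi$ be the $n\times r$ matrix with rows $\phi_i=(1,|x_i|^2,x_i)$. Set

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus(-2I_d),\qquad M=\Phi J\Phi^T,\qquad N=S(Z-M)S,\qquad E=N-Q.$$

Thus $M_{ij}=|x_i-x_j|^2$, and $N$ is the residual on the selected nodes. The constraints are

- **(A1)** $s_i^2=s_i$ and $|x_i|^2\le1$ for all $i$, and $\sum_i(1-s_i)\le t$;
- **(A2)** $N^TN\preceq\tau^2I$;
- **(A3)** $QS=Q$, $\;Q\Phi=0$, $\;Q^TQ\preceq\tau^2I$, $\;\|E\|_F^2\le r\tau^2$.

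We turn these into polynomial equations with slack unknowns, writing $g\ge0$ as $g=z^2$ and $G\succeq0$ as $G=YY^T$.

Fix an even degree $\ell=C_1d$, with $C_1$ a sufficiently large absolute constant. Let $\mathcal L$ be the set of linear functionals $L$, on polynomials of degree at most $\ell$ in all the unknowns, such that:

- $L(1)=1$, and $L(f^2)\ge0$ whenever $\deg f\le\ell/2$;
- $L(gf)=0$ whenever $g=0$ is one of the equations and $\deg(gf)\le\ell$;
- the value of $L$ on each monomial is at most $2(rn)^\ell$ in absolute value.

This set is convex and compact. Its members, called pseudo-expectations, behave like averages over explanations.

**Algorithm CENTER-RECONSTRUCT**

1) **Rescale.** Build $Z$ from the records.
2) **Relax.** Form $\mathcal L$. If it is empty, return zero.
3) **Return** a matrix $\hat D$ attaining

$$\min_{X\in[0,4]^{n\times n}}\ \max_{L\in\mathcal L}\ L\Big(\sum_{i,j}s_is_j(X_{ij}-M_{ij})^2\Big).\tag{2}$$

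The inner problem is a semidefinite program of size $n^{O(d)}$, and the outer problem is convex. The ellipsoid method solves (2) to sufficient accuracy in time $n^{O(d)}$. Finite precision is treated in the Appendix.

## V. Analysis of CENTER-RECONSTRUCT

Lemmas 1–4 are proved in the Appendix. Randomness enters only through the first. Let $Z^0$ be the matrix that step 1 would build from the records before corruption.

*Lemma 1:* For a suitable absolute constant $C_0$, with probability at least $1-n^{-2}$ we have $\|Z^0-D\|_2\le\tau$. On this event, let $H$ be any set of at least $n-t$ nodes inside which no record was altered. Then (A1)–(A3) have a solution in which $s$ is the indicator of $H$ and $M=D$. Evaluation at this solution belongs to $\mathcal L$.

To compare two explanations, take a second copy of all unknowns, marked by primes. An inequality $f\le g$ holds *formally* if $g-f$ is a sum of squares plus polynomial multiples of the equations of the two copies, with every term of degree at most $\ell$.

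For $L\in\mathcal L$, define $L_2$ linearly by $L_2(fg')=L(f)L(g)$. Its moment matrix is a principal submatrix of the Kronecker square of that of $L$. So $L_2$ is nonnegative on squares. It also vanishes on multiples of the equations, and hence respects every formal inequality.

Put $\pi_i=s_is_i'$ and $\Pi=SS'$. The disagreement on the shared nodes is

$$\Delta=\Pi(M-M')\Pi .$$

Modulo the equations, $\Delta=\Pi(N'-N)\Pi$.

*Lemma 2:* Formally, $\|\Delta\|_F^2\le C\tau^2$.

For numerical matrices this follows at once from the rank and the spectral norm. The content of the lemma is that it has a proof of degree independent of $n$.

Lemma 2 will suffice when $t$ is of order $n$. For smaller $t$ we use Euclidean geometry to show that the features of one explanation control those of another.

*Lemma 3:* Let $t\le n/4$, and let $u=\Pi v$ for a vector $v$ of polynomials of degree $O(1)$. Formally,

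$$|\Phi'^Tu|^2\le C\big(|\Phi^Tu|^2+\tau|u|^2\big).$$

Together with (A3), this controls each row of $\Delta$.

*Lemma 4:* Let $t\le n/4$. There are sums of squares $h_1,\dots,h_n$ such that, formally, $\sum_jh_j\le C\tau^2(t+\tau)$ and, for all $j$ and all $\lambda>0$,

$$|\Delta_j|^2\le2s_j'|E_j|^2+2s_j|E_j'|^2+24\lambda s_js_j'+h_j/\lambda .\tag{3}$$

We can now pass from pairwise agreement to a single matrix.

*Lemma 5:* If $\mathcal L$ is nonempty, the value of (2) is at most $C(\tau^2+t\tau)$.

*Proof:* The objective is convex in $X$ and linear in $L$. By the minimax theorem it suffices to find a good $X$ for each fixed $L$. Write

$$\mu_j=L(s_j),\quad q_{ij}=L(s_is_j),\quad m_{ij}=L(s_is_jM_{ij}),\quad v_{ij}=L(s_is_jM_{ij}^2).$$

Formally $0\le M_{ij}\le4$, so $0\le m_{ij}\le4q_{ij}$ and $0\le v_{ij}\le16q_{ij}$. Take $X_{ij}=m_{ij}/q_{ij}$, or $0$ if $q_{ij}=0$. The contribution $e_{ij}$ of the pair $(i,j)$ to the objective satisfies

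$$0\le e_{ij}\le16q_{ij},\qquad 2q_{ij}e_{ij}=2(q_{ij}v_{ij}-m_{ij}^2)=L_2(\Delta_{ij}^2).\tag{4}$$

Lemma 2 gives

$$\sum_{i,j}e_{ij}^2\le16\sum_{i,j}q_{ij}e_{ij}\le C\tau^2.\tag{5}$$

By Cauchy–Schwarz, *any $k$ pairs contribute at most $C\tau\sqrt k$*. If $t>n/4$, taking all $n^2$ pairs finishes the proof.

Suppose $t\le n/4$, and let $B=\{j:\mu_j<3/4\}$. By (A1), $|B|\le4t$. For $i,j\notin B$, the inequality $(1-s_i)(1-s_j)\ge0$ gives $q_{ij}\ge1/2$. By (5), these pairs contribute at most $C\tau^2$. By symmetry it remains to treat pairs with $j\in B$. We may assume $\mu_j>0$, since $q_{ij}\le\mu_j$.

Call such a pair *rare* if $q_{ij}<\mu_j/2$. We have

$$\sum_i(\mu_j-q_{ij})=L\Big(s_j\sum_i(1-s_i)\Big)\le t\mu_j,$$

and every term on the left is nonnegative. So each $j$ has at most $2t$ rare partners. There are at most $8t^2$ rare pairs, and they contribute at most $Ct\tau$.

By (4), the other pairs with a given $j$ contribute at most $L_2(|\Delta_j|^2)/\mu_j$. Apply $L_2$ to (3) with $\lambda=\tau/\mu_j$. This gives

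$$\frac{L_2(|\Delta_j|^2)}{\mu_j}\le4L(|E_j|^2)+24\tau+\frac{L_2(h_j)}{\tau}.$$

The sum over $j\in B$ is at most $4r\tau^2+96t\tau+C\tau(t+\tau)$. $\diamond$

**Theorem 1:** *Under Assumptions 1 and 2, let $0\le t\le n$ and let $\nu$ be given by (1). CENTER-RECONSTRUCT runs in time $n^{O(d)}$. With probability at least $1-n^{-2}$, however the records are altered, its output satisfies*

$$\operatorname{err}_H(\hat D)\le C\Big(\nu^2+\frac tn\,d_{\max}^2\,\nu\Big)$$

*simultaneously for all sets $H$ of at least $n-t$ nodes inside which no record was altered. In particular it holds for the honest set, for which the same bound also holds in expectation.*

*Proof:* On the event of Lemma 1, evaluation at the solution for $H$ is one of the functionals in (2). Hence $n^2\operatorname{err}_H(\hat D)$ is at most the value of (2). Apply Lemma 5, substitute $\tau=C_0n\nu$, and restore the units. Outside the event the error is at most $16d_{\max}^4$, which adds at most $16\nu^2$ to the expectation. $\diamond$

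## VI. Discussion

Under exactly the hypotheses of [1], namely constant $p$, bounded variance and $t=0$, Theorem 1 gives error $O(\sqrt{\log n}/n)$. With a bounded fourth moment and faults, it gives $O(1/n+t/n^{3/2})$. If nothing is known about the number of faults, one may take $t=n$. The error averaged over honest pairs then still tends to zero as long as $|H|/n^{3/4}\to\infty$.

The simultaneous guarantee also bears on the local maps discussed in [1]. Suppose pairs within range $R$ are measured with probability $p$, and other pairs never. These records arise from uniform sampling by erasing the long pairs, which alters nothing inside a set of diameter at most $R$. One run with $p_{ij}=p$ and $t=n$ therefore meets the bound on every such set, without knowing which nodes are in range.

The algorithm returns distances. It does not identify the honest nodes or return coordinates. The exponent in its running time is large, so the result establishes tractability in principle.

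## VII. Lower Bounds

Let all $p_{ij}=p$, and let the noise be i.i.d. with a known law. Let $\mathcal R(t)$ be the smallest worst-case value of $\mathbb E\operatorname{err}_H$ over all algorithms, including randomized ones with unlimited time. The worst case is over positions and over adversaries controlling at most $t$ nodes. Clearly $\mathcal R(t)$ is nondecreasing in $t$.

**Theorem 2:** *The following hold for an absolute constant $c>0$.*

*(a) For any noise law, including no noise, if $t\le n/2$ and $1/n\le p\le t/(4n)$, then*
$$\mathcal R(t)\ge c\,d_{\max}^4\,\frac tn\frac1{\sqrt{np}}.$$

*(b) For Gaussian noise of variance $\sigma_0^2$, if $4\le t\le n/2$, then*
$$\mathcal R(t)\ge c\min\Big\{d_{\max}^4,\frac{\sigma_0^2t^2}{(np)^2}\Big\}\frac{\sqrt t}{n}.$$

*(c) For the same noise and every $t$, $\ \mathcal R(t)\ge c\min\{d_{\max}^4,\sigma_0^2/(np)\}$.*

The proof is in the Appendix. Part (c) is the standard bound without faults.

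*Corollary 1:* Fix $d$, $d_{\max}$ and a Gaussian noise level $\sigma_0>0$, and let $n$ be large. If $\log^{3/2}n/n\le p\le n^{-1/3}$, then for all $0\le t\le n$,

$$\mathcal R(t)=\Theta\Big(\frac1{np}+\frac tn\frac1{\sqrt{np}}\Big).$$

If $p$ is constant, then $\mathcal R(t)=\Theta(1/n)$ for $t\le\sqrt n$, and $\mathcal R(t)=\Theta(1/\sqrt n)$ for $t\ge\eta n$ with $\eta>0$ fixed.

*Proof:* The upper bounds are Theorem 1 with $\kappa=4$. For the lower bounds we may replace $t$ by $\min\{t,\lfloor n/2\rfloor\}$. In the first claim, (a) and (c) suffice when $t\ge4pn$. Otherwise $t<4pn\le4\sqrt{n/p}$, so the first term dominates up to a constant and (c) suffices. The claims for constant $p$ follow from (c) and (b). $\diamond$

## VIII. Conclusions and Future Work

With known sampling probabilities, the distances among honest sensors can be reconstructed in polynomial time even when most sensors are Byzantine. For constant $p$ and Gaussian noise, the rate $1/\sqrt n$ of [1] is the optimal rate for a constant fraction of faulty nodes.

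Four questions remain. *(i)* Our bounds do not match for $\sqrt{n/p}\ll t\ll pn$, and we do not claim that the term $d_{\max}^4/(np)$ is necessary when the noise is small. *(ii)* We do not know whether the logarithm is needed under bounded variance. *(iii)* It would be useful to dispense with knowledge of $t$ and of the $p_{ij}$. *(iv)* A practical or distributed algorithm with the same guarantee is still to be found.

## Appendix

**Proof of Lemma 1:** We use the following bound [20, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le K$ and $\sum_j\mathbb EX_{ij}^2\le v^2$ for all $i$. Then, for an absolute $c>0$ and all $u\ge0$,

$$\Pr(\|X\|_2\ge4v+u)\le n\exp(-cu^2/K^2).$$

Let $b=1+\sigma$, so that $\mathbb E|D_{ij}+\epsilon_{ij}|^\kappa\le b^\kappa$. Clipping changes each mean by at most $b^\kappa T^{1-\kappa}\le\nu$. Hence $\|\mathbb EZ^0-D\|_2\le n\nu$.

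For $X=Z^0-\mathbb EZ^0$ we may take $v=b\sqrt{n/p}\le n\nu$ and $K=2T/p$. Since $K\sqrt{\log n}\le2n\nu$, the choice $u=K\sqrt{3\log n/c}$ proves the first claim.

For the second claim, use the true positions, translated so that $x_1=0$. Then (A1) holds, and $N=S(Z^0-D)S$ gives (A2). Let $P$ be the orthogonal projection onto the column space of $S\Phi$, and put $Q=N(I-P)$. Since $NS=N$ and $PS=P$, we have $QS=Q$ and $Q\Phi=QS\Phi=0$. Also $\|Q\|_2\le\tau$ and $\|E\|_F^2=\|NP\|_F^2\le r\tau^2$. All unknowns, including slacks, are at most $rn$ in absolute value. $\diamond$

**Rules for formal inequalities:** In the next three proofs, all relations between polynomials are formal. Every certificate used has degree $O(d)$, which fixes the choice of $\ell$.

Formal inequalities may be added, and multiplied by formally nonnegative polynomials. Cauchy–Schwarz in squared form is formal, as is $2u\cdot v\le\lambda|u|^2+|v|^2/\lambda$ for a number $\lambda>0$. The polynomials $s_i$, $1-s_i$, $\pi_i$ and $1-\pi_i$ equal their own squares, so they are nonnegative. By (A1), $|\phi_i|^2\le3$ and $|J\phi_i|^2\le6$.

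For a number $\gamma>0$, write $\|W\|\le\gamma$ if $|Wu|^2\le\gamma^2|u|^2$ formally for polynomial vectors $u$. This property passes to the transpose, because

$$2|W^Tv|^2=2v\cdot WW^Tv\le\gamma^2|v|^2+\gamma^{-2}|WW^Tv|^2\le\gamma^2|v|^2+|W^Tv|^2 .$$

By (A2) and (A3), $\|N\|\le\tau$ and $\|Q\|\le\tau$. Since $\Delta=\Pi(N'-N)\Pi$, we get $\|\Delta\|\le2\tau$.

**Proof of Lemma 2:** Let $\xi_j=\operatorname{tr}\Delta^{2j}=\|\Delta^j\|_F^2$ and $y=\xi_1/(4\tau^2)$. Applying $\|\Delta\|\le2\tau$ to the columns of $\Delta^{j-1}$ and iterating gives

$$0\le\xi_j\le(4\tau^2)^jy.\tag{6}$$

For all real values of the unknowns, $\Delta$ has rank at most $2r$. So for $k=2r+1$, the $k$-th elementary symmetric function of the eigenvalues of $\Delta^2$ vanishes. Its expansion in power sums is the polynomial identity

$$\sum_{g}\operatorname{sgn}(g)\prod_{\text{cycles }c\text{ of }g}\xi_{|c|}=0,$$

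where $g$ runs over the permutations of $k$ elements.

The identity permutation contributes $(4\tau^2)^ky^k$. Bounding every other term by (6) gives $y^k\le f(y)$, where

$$f(y)=\sum_{g\ne\mathrm{id}}y^{\#\text{cycles}(g)}$$

has degree $k-1$.

Choose $C$ so that $C-z+z^k-f(z)\ge0$ for all real $z\ge0$. A univariate polynomial that is nonnegative on $[0,\infty)$ can be written as $f_0(z)+zf_1(z)$, with $f_0,f_1$ sums of squares and no increase in degree. Since $y$ is a sum of squares, $C-y+y^k-f(y)\ge0$ holds formally. Adding $f(y)-y^k\ge0$ gives $y\le C$. $\diamond$

**Proof of Lemma 3:** Write $\Phi'^Tu=(a,b,c)$, where $a=\sum u_i$, $b=\sum u_i|x_i'|^2$ and $c=\sum u_ix_i'$. For each node $k$ put $y_k=(M'u)_k$. Then

$$y_k=a|x_k'|^2+b-2x_k'\cdot c,\qquad u^TM'u=2ab-2|c|^2 .$$

These combine into the identity

$$|c-ax_k'|^2=ay_k-\tfrac12u^TM'u .$$

Hence $|c|^2\le2|c-ax'_k|^2+2a^2\le3a^2+y_k^2-u^TM'u$. The formula for $y_k$ also gives $b^2\le3y_k^2+3a^2+12|c|^2$. Therefore

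$$|\Phi'^Tu|^2\le43a^2+16y_k^2-13u^TM'u.\tag{7}$$

We bound each term using the unprimed copy. The first coordinate of $\Phi^Tu$ is also $a$, so $a^2\le|\Phi^Tu|^2$. Since $\Pi u=u$ and $\|\Delta\|\le2\tau$,

$$-u^TM'u=-u^TMu+u^T\Delta u\le2|\Phi^Tu|^2+2\tau|u|^2 .$$

Finally $\pi_ky_k=\pi_k(J\phi_k)\cdot\Phi^Tu-(\Delta u)_k$, so $\pi_ky_k^2\le12|\Phi^Tu|^2+2(\Delta u)_k^2$.

Insert the first two bounds in (7), multiply by $\pi_k$, and use the third. Summing over $k$ yields

$$\Big(\sum_k\pi_k\Big)|\Phi'^Tu|^2\le C\big(n|\Phi^Tu|^2+n\tau|u|^2+\tau^2|u|^2\big).$$

Since $\pi_k\ge s_k+s_k'-1$, we have $\sum_k\pi_k\ge n-2t\ge n/2$. The lemma follows from $\tau\le n$. $\diamond$

**Proof of Lemma 4:** Put $W=Q\Pi\Phi$ and $V=Q\Pi\Phi'$. Let $W'$ and $V'$ be the same matrices with the two copies exchanged. By (A3), $W=QS'\Phi=-Q(I-S')\Phi$. Thus

$$\|W\|_F^2\le\tau^2\sum_i(1-s_i')|\phi_i|^2\le3\tau^2t .$$

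Lemma 3 with $u=\Pi Q^Tv$ gives

$$|V^Tv|^2\le C\big(|W^Tv|^2+\tau^3|v|^2\big)\le C\tau^2(t+\tau)|v|^2 .$$

Transpose this bound and apply it to the $r$ coordinate vectors. We get $\|V\|_F^2\le C\tau^2(t+\tau)$. By symmetry,

$$h_j=|W_j|^2+|V_j|^2+|W_j'|^2+|V_j'|^2$$

has the required sum.

Since $\Delta=\Pi(N'-N)\Pi$ and $N=E+Q$,

$$|\Delta_j|^2=\Delta_j\cdot(E_j'-E_j)+\Delta_j\cdot(Q_j'-Q_j).\tag{8}$$

As $\Delta_j=\pi_j\Delta_j$, the first term is at most $\frac12|\Delta_j|^2+\pi_j(|E_j|^2+|E_j'|^2)$. For the second term, the definition of $\Delta$ gives

$$\Delta_j\cdot Q_j=\pi_j\big(W_j\cdot J\phi_j-V_j\cdot J\phi_j'\big).$$

We have $\pm\pi_jW_j\cdot J\phi_j\le3\lambda\pi_j+|W_j|^2/(2\lambda)$. The same estimate applies to the term with $V_j$ and to the two corresponding terms of $\Delta_j\cdot Q_j'$. So the second term of (8) is at most $12\lambda\pi_j+h_j/(2\lambda)$. Rearranging, and using $\pi_j\le s_j$ and $\pi_j\le s_j'$, gives (3). $\diamond$

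**Finite precision:** Relax the constraints $L(gf)=0$ for monomials $f$, and the positivity of the moment matrix, by $\varepsilon$. On the event of Lemma 1, the relaxed set contains a ball of radius $\varepsilon n^{-O(d)}$ in the hyperplane $L(1)=1$. So the ellipsoid method applies. Adding $n^{-2}\|X\|_F^2$ to the objective keeps it convex for small $\varepsilon$ and changes it by $O(1)$.

In Lemma 5, first set aside the pairs with $q_{ij}<n^{-2}$ or $\mu_j<n^{-2}$. They cost $O(1)$ in total, and all remaining divisions are by numbers at least $n^{-2}$. Since $|Z_{ij}|\le\tau$ and $1\le\tau\le n$, each certificate used has total coefficient size $n^{O(d)}$. Each formal inequality therefore survives the relaxation up to $\varepsilon n^{O(d)}$. A sufficiently small $\varepsilon=n^{-O(d)}$ changes the bound of Lemma 5 by $O(1)$, which $C\tau^2$ absorbs.

**Proof of Theorem 2:** Fix $0<\delta\le1$. Let $P_0$ and $P_1$ be the laws of a record at squared distance $0$ and $\delta$. Suppose their total variation distance is at most $\rho$, where $1/n\le\rho\le t/(4n)$ and $t\le n/2$. We prove

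$$\mathcal R(t)\ge\frac{\delta^2t}{512\,n\sqrt{n\rho}}.\tag{9}$$

Part (a) follows with $\delta=1$ and $\rho=p$. Part (b) follows with $\rho=t/(4n)$ and $\delta=\min\{1,\sigma_0\rho/p\}$, since for Gaussian noise the total variation distance is at most $p\delta/\sigma_0$.

*Scenarios.* Put

$$\theta=\frac t{4n},\qquad m=\lfloor\theta/\rho\rfloor,\qquad K=\big\lfloor\sqrt{t/(2m)}\big\rfloor .$$

Then $1\le m\le t/4$ and $K\ge1$. Also

$$Km\ge\tfrac12\sqrt{tm/2}\ge\frac t{8\sqrt{n\rho}}.\tag{10}$$

Arrange the labels of a set $V$ of $K^2m\le t/2$ nodes in a $K\times K$ table, with $m$ nodes per cell. Let $U$ be the set of all other nodes. Each of the $2K$ rows and columns $w$ of the table defines a scenario, and $V_w$ denotes its nodes. In a row scenario, all nodes are at the origin. In a column scenario, the nodes of $V_w$ are instead at one point at squared distance $\delta$ from the origin.

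*One data set for all scenarios.* The product laws $P_0^m$ and $P_1^m$ are within total variation distance $m\rho\le\theta$. So there are laws $R,R_0,R_1$ with

$$P_0^m=(1-\theta)R+\theta R_0,\qquad P_1^m=(1-\theta)R+\theta R_1 .$$

Independently for each $w$, draw $U_w\subseteq U$ by keeping each node independently with probability $1-\theta$. Given these sets, draw the following independently. Each pair inside $U$ or inside $V$ gets a record from $P_0$. For $i\in U$ and the cell in row $a$ and column $b$, the $m$ records between $i$ and that cell are drawn from

- $R$, if $i\in U_a\cap U_b$;
- $R_0$, if $i\in U_a\setminus U_b$;
- $R_1$, otherwise.

Condition on $U_a$ for one row $a$. The events $i\in U_b$ remain independent over all $i$ and all columns $b$. So the blocks of records between nodes of $U_a$ and cells of row $a$ are independent with law $P_0^m$. The same argument gives law $P_1^m$ for a column.

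Thus, given $U_w$, the records inside $H_w=U_w\cup V_w$ have exactly the honest law of scenario $w$. An adversary controlling the other nodes can produce our data set by drawing their records from the conditional law given $U_w$ and the honest records. It stays within budget on the event $G_w=\{|U\setminus U_w|\le t/2\}$. These events are independent, and each has probability at least $1/2$ by Markov's inequality.

*Conflicts.* On $G_a\cap G_b$ we have $|U_a\cap U_b|\ge n-3t/2\ge n/4$. Take $i\in U_a\cap U_b$ and $j$ in cell $(a,b)$. This pair is honest in both scenarios, with squared distance $0$ in one and $\delta$ in the other. Any output satisfies $\hat D_{ij}^2+(\hat D_{ij}-\delta)^2\ge\delta^2/2$. Writing $\operatorname{err}_w$ for the error in scenario $w$, we get

$$\sum_w\mathbb E\big[\mathbf 1_{G_w}\operatorname{err}_w\big]\ge\frac1{n^2}\cdot\frac{K^2}4\cdot m\cdot\frac n4\cdot\frac{\delta^2}2 .$$

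So for some $w$, and some value of $U_w$ satisfying $G_w$, the conditional expected error is at least $Km\delta^2/(64n)$. With (10), this proves (9).

*Part (c).* Use no faulty nodes, and let $h=\min\{1/2,\sigma_0/(4\sqrt{np})\}$. On a line, put $\lceil n/2\rceil$ nodes at $0$. Put each other node independently at $1/2$ or $1/2+h$ with equal probability.

Switching one such node changes each of its squared distances by at most $2h$. The two data laws then have Kullback–Leibler divergence at most $2nph^2/\sigma_0^2\le1/8$, and hence total variation distance at most $1/4$. The switch changes the node's squared distance to the origin by at least $h$. So each entry between this node and a node at the origin has mean squared error at least $3h^2/16$. There are at least $n^2/3$ such entries in all, which proves (c). $\diamond$
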